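# On Determining the Structural Dimension With Almost as Many Covariates as Observations

Claude

*Autonomous unpublished manuscript*

We find how many observations are needed to determine the dimension $K$ of the central dimension-reduction subspace when the number $p$ of covariates diverges. The covariates are normal with unknown, unrestricted mean and covariance matrix, and the link is fixed but unknown. Each link has a depth $d\in\{1,2,\ldots,\infty\}$, which equals 1 exactly when sliced inverse regression is exhaustive. For finite $d$, consistent determination of $K$, uniformly in the nuisance parameters, is possible if and only if $(n-p)/p^{1-1/(2d-1)}\to\infty$. The critical excess of $n$ over $p$ is therefore one of $1,p^{2/3},p^{4/5},\ldots$. For infinite depth it is of order $p$. The upper bounds hold for every link and are attained by an estimator whose probability of overestimation is controlled in finite samples. The lower bounds require a smoothness condition on the link and apply to all procedures.

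KEY WORDS: Central dimension-reduction subspace; Dimensionality determination; Invariance; Minimax lower bound; Sliced inverse regression.

## 1. INTRODUCTION

A regression of $y$ on $x\in\mathbb R^p$ can be simplified when

$$y\perp\!\!\!\perp x\mid B^Tx \tag{1}$$

for a matrix $B$ with few columns. The smallest column space with this property is the central dimension-reduction (CDR) space $\mathcal S_{y|x}$ (Cook 1998). Its dimension $K$ is the structural dimension. Li (1991) proposed sliced inverse regression (SIR) to estimate the space, together with sequential tests for $K$. Later methods for choosing $K$ include those of Bura and Cook (2001) and Luo and Li (2016).

Zhu, Miao, and Peng (2006) began the study of these problems with diverging $p$. They proved consistency of a Bayes information criterion for $K$, assuming that SIR is exhaustive and that $p$ grows as a sufficiently small power of $n$. Their work raises two questions. How large can $p$ be? And what can be learned about the dimensions that SIR misses?

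Much is now known about estimating the space. Lin, Zhao, and Liu (2018a) showed, under regularity conditions, that SIR is consistent exactly when $p/n\to0$. Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023) studied minimax rates. Less is known about the dimension. Lin, Zhao, and Liu (2018b) studied the boundary for detecting a single index. Bao, Hu, Pan, and Zhou (2019) analyzed normal canonical correlations of finite rank in proportional dimensions. These results concern signals visible to a linear method.

We answer both questions for normal covariates with unknown covariance matrix and a fixed smooth link. The relevant quantity is the excess $n-p$. The $k$th dimension has a depth $d_k$, and the critical excess for establishing that $K\ge k$ is as follows.

| Depth $d_k$ | 1 | 2 | 3 | $d$ | $\infty$ |
|---|---|---|---|---|---|
| Critical order of $n-p$ | $1$ | $p^{2/3}$ | $p^{4/5}$ | $p^{1-1/(2d-1)}$ | $p$ |

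Depth 1 is the case seen by SIR, and is close to classical canonical correlation theory. The other cases are the main contribution. In particular, no procedure can consistently establish a dimension beyond the rank of the SIR matrix when $n-p=O(p^{2/3})$. Yet every dimension of finite depth can be established while $p/n\to1$.

Several ingredients have precedents. Cook and Li (2002) generated new directions by iterating a moment matrix. Troiani et al. (2024) and Damian, Lee, and Bruna (2025) described how directions become learnable after conditioning on earlier ones, for known covariance. Our depth is a weighted refinement of the first-order part of their construction. Kong and Valiant (2018) used chain-shaped statistics to estimate explained variance from few observations, and tree expansions are familiar in message passing (Bayati, Lelarge, and Montanari 2015). Our lower bound takes a second moment after conditioning on an iteration, an idea from spin glass theory (Bolthausen 2014, 2019; Ding and Sun 2019). Here it must be accurate to $o(1)$ in total variation, in a model with singular conditional laws.

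Section 2 defines the depth. Section 3 gives the estimator, Section 4 the lower bounds, and Section 5 examples. All proofs are in the Appendix.

## 2. A BRIEF DESCRIPTION OF THE MODEL AND THE DEPTH

We observe $n$ independent copies of $(x,y)$, where $y$ is real and

$$x\sim N_p(\mu,\Sigma),\qquad z=B^T(x-\mu),\qquad B^T\Sigma B=I_K,\qquad y\perp\!\!\!\perp x\mid z. \tag{2}$$

The parameters $\mu$, $B$, and $\Sigma\succ0$ are unknown and otherwise unrestricted. The joint law $P$ of $(z,y)$ is called the *link*. We take $K$ minimal. Equivalently, there is no unit vector $w$ for which $w^Tz$ is independent of $(z-ww^Tz,y)$. In all limits, $P$ is fixed, $p\to\infty$, and $n=n(p)$.

Define increasing subspaces of $\mathbb R^K$ as follows. Put $\mathcal E_0=\{0\}$. For $d\ge1$, let $\mathcal E_d$ be spanned by the vectors

$$E\Big\{z\,\psi(y)\prod_{l=1}^{j}w_l^Tz\Big\},\qquad j\ge0,\quad w_l\in\mathcal E_{t_l},\quad t_l\ge1,\quad \sum_{l}t_l\le d-1, \tag{3}$$

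where $\psi$ is bounded and measurable. By truncation, square-integrable $\psi$ give the same spaces.

The space $\mathcal E_1$ is the column space of the SIR matrix $\operatorname{cov}\{E(z|y)\}$. Later spaces arise by weighting the inverse regression with indices already found. Each use of an index from $\mathcal E_t$ costs $t$. For $1\le k\le K$, define

$$d_k=\inf\{d:\dim\mathcal E_d\ge k\},\qquad \kappa(d)=1-\frac1{2d-1},\qquad \kappa(\infty)=1. \tag{4}$$

We call $d_k$ the *depth* of the $k$th dimension, and $d_K$ the depth of the link.

## 3. DETERMINATION OF THE DIMENSION OF $\mathcal S_{y|x}$

Let $X$ be the $n\times p$ data matrix, and put $m=n-p$. Fix a level $a\in(0,1)$. We work with the residual space $\operatorname{col}(\mathbf 1,X)^\perp$. One part of it is used to build features, and the other to count dimensions.

*Splitting.* Suppose that $m\ge3$. Draw a uniformly random orthonormal basis $(A_1,A_2)$ of the residual space. The two parts have

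$$m_1=\lfloor\min\{(m-1)/2,\ n/\log n\}\rfloor\qquad\text{and}\qquad m_2=m-1-m_1$$

columns. Put $U=A_1W^{1/2}$, where $W$ is an independent standard $m_1\times m_1$ Wishart matrix with $n-1$ degrees of freedom.

*Features.* At stage $\ell=1,2,\ldots$, slice the real line at the multiples of $2^{-\ell}$ in $[-\ell,\ell]$. Consider the rooted trees with at most $\ell$ vertices, each vertex labeled by a slice. Let $D_\ell$ be their number. The stage is run only if $D_\ell\le m_1$.

Take disjoint blocks $U_1,\ldots,U_\ell$ of $\nu=\lfloor m_1/\ell\rfloor$ columns of $U$, and set

$$M_e=I_n-\mathbf 1\mathbf 1^T/n-U_eU_e^T/\nu .$$

Give the edges of each tree $\tau$ distinct numbers in $\{1,\ldots,\ell\}$. Assign vectors in $\mathbb R^n$ to its vertices, starting at the leaves. If a vertex has slice $I$, and its children carry $\Phi_1,\ldots,\Phi_j$ along edges $e_1,\ldots,e_j$, assign to it

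$$\{1(y_i\in I)\}_{i\le n}\odot M_{e_1}\Phi_1\odot\cdots\odot M_{e_j}\Phi_j. \tag{5}$$

Here $\odot$ is the entrywise product. The vector at the root is the feature $\Phi_\tau$.

*Counting.* Project the features on $\operatorname{col}(\mathbf 1,A_1)^\perp$, and let $O$ be an orthonormal basis of their span. Let $\widehat K_\ell$ be the number of eigenvalues of

$$\Omega_\ell=\frac{n-1-m_1}{m_2}\,O^TA_2A_2^TO \tag{6}$$

that are smaller than $1-t_\ell$, where $t_\ell=D_\ell\{2^{\ell+2}/(am_2)\}^{1/2}$.

*Infinite depth.* We add a one-sided estimator in the manner of Donoho (1988). Let $\mathcal A_j$ be the class of intersections of $j+1$ half-spaces in $\mathbb R^{p+1}$. Call a model (2) acceptable if, for every $j\ge1$, its probabilities on $\mathcal A_j$ are within $C_aj\sqrt{p/n}$ of the empirical ones. The constant $C_a$ depends only on $a$ and is chosen in Section A.3. Let $\widetilde K$ be the smallest structural dimension of an acceptable model, or 0 if there is none.

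The estimator $\widehat K$ is the maximum of $\widetilde K$ and the $\widehat K_\ell$ from all stages that are run.

**Theorem 1.** Assume model (2), with an arbitrary link.

(a) For all $n$ and $p$, $\Pr(\widehat K>K)\le a$.

(b) If $d_k<\infty$ and $(n-p)/p^{\kappa(d_k)}\to\infty$, then $\Pr(\widehat K\ge k)\to1$, uniformly in $(\mu,\Sigma,B)$.

(c) There is a constant $C(P,a)$ such that, if $n\ge C(P,a)\,p$, then $\Pr(\widehat K\ge K)\to1$, uniformly in $(\mu,\Sigma,B)$.

*Remark 1.* With one-vertex trees, (6) is a residual form of the SIR eigenproblem. Each $M_e$ is nearly unbiased for the projection on the unobserved centered indices, but it multiplies squared lengths by a factor of order $n/m_1$. A tree with $d$ vertices therefore lowers an eigenvalue by an amount of order $(m_1/n)^{d-1}$. Comparison with the noise level $m^{-1/2}$ gives the exponent $\kappa(d)$.

*Remark 2.* Part (b) uses only the $\widehat K_\ell$, which require polynomially many matrix operations. We make no computational claim for $\widetilde K$.

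## 4. LOWER BOUNDS WITH LARGE $p$

The lower bounds need one smoothness condition.

(A) The link has a positive conditional density $\pi(y|z)$ with respect to a $\sigma$-finite measure. There is a function $M\ge0$ with $EM(z,y)^2<\infty$ such that

$$2\log\pi(y|z)-\log\pi(y|z+\delta)-\log\pi(y|z-\delta)\le M(z,y)|\delta|^2,\qquad |\delta|\le1 .$$

Condition (A) holds for $y=f(z)+\sigma\varepsilon$ with $\sigma>0$ and normal $\varepsilon$, and for binary regression with logit $f(z)$. In both cases it suffices that $f$ have continuous second derivatives of polynomial growth.

Given $k$, rotate the coordinates so that $z=(u,v)$, where $u$ is the component in $\mathcal E_{d_k-1}$. When $d_k=\infty$, use $\bigcup_d\mathcal E_d$ instead. Let $Q$ be the law of $(u,y)$. A model built from $Q$ as in (2) has structural dimension less than $k$.

For a test, define its *size* as its largest rejection probability over the models built from $Q$. Define its *power* as its smallest rejection probability over the models with link $P$. The test may use $P$, $Q$, and the knowledge that $\mu=0$.

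**Theorem 2.** Assume model (2) and condition (A), and let $1\le k\le K$.

(a) If $d_k<\infty$ and $n-p\le Cp^{\kappa(d_k)}$ for some constant $C$, then every sequence of tests whose size tends to 0 has power tending to 0.

(b) If $2\le d_k\le\infty$ and $(n-p)_+=o(p^{\kappa(d_k)})$, then the power of any test exceeds its size by at most $o(1)$.

Say that $K$ is *consistently determinable* at $P$ if some estimator has two properties. Its probability of overestimation tends to 0 uniformly over all models (2). Under $P$, it equals $K$ with probability tending to 1, uniformly in $(\mu,\Sigma,B)$. Letting $a\to0$ slowly in Theorem 1, and applying Theorem 2 along subsequences, gives the following result.

**Corollary 1.** Assume model (2) and condition (A), with $K\ge1$. If $d_K<\infty$, then $K$ is consistently determinable at $P$ if and only if

$$\frac{n-p}{p^{\,1-1/(2d_K-1)}}\to\infty .$$

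Theorem 2 is not restricted to invariant tests. The Hunt–Stein theorem does not supply this generality, because the general linear group is not amenable (Bondar and Milnes 1981). The same obstacle arises for Hotelling's test (Giri, Kiefer, and Stein 1963). We overcome it with an explicit prior.

**Theorem 3.** Let $\mu=0$ and $\max(K,1)\le n-p\le p$. There are a prior on $(\Sigma,B)$ depending only on $(n,p,K)$, and a Markov kernel depending only on $(n,p)$, with the following property. For a link satisfying (A), apply the kernel to $(\operatorname{col}X,y_1,\ldots,y_n)$. The resulting law is within

$$C(P)\sqrt{(n-p)/p}$$

in total variation of the prior mixture of the laws of the full sample. The same holds for the marginal $Q$ of such a link, with $K$ replaced by $\dim u$.

*Remark 3.* The lower bounds use the fact that $\Sigma$ is unrestricted. They do not cover known or uniformly well-conditioned $\Sigma$, or sparse $B$. We identify the critical order of $n-p$, but not the limiting power at that order.

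## 5. EXAMPLES

*Example 1.* The first simulation model of Zhu et al. (2006) can be written as $y=z_1(1+\sqrt2z_2)+\sigma\varepsilon$. Here $E(zy)=(1,0)^T$ and $E(zy^2)=(0,2\sqrt2)^T$. Both depths equal 1, so the exact requirement is $n-p\to\infty$.

*Example 2.* Let $y\in\{0,1\}$ have logit $z_1(1+\sqrt2z_2)$. The function $G(t)=E\{z_1/(1+e^{-tz_1})\}$ is odd and strictly increasing. Thus $E(z_1y)=EG(1+\sqrt2z_2)>0$ and $E(z_1z_2y)>0$, whereas $E(z_2y)=0$. The depths are 1 and 2, and the requirement becomes $(n-p)/p^{2/3}\to\infty$.

*Example 3.* For $y=z_1+z_2^2+\sigma\varepsilon$, symmetry in $z_2$ gives $d_2=\infty$. The critical excess is of order $p$.

*Example 4.* Every finite depth $d\ge2$ occurs with $K=2$. Let $\rho$ be a smooth, compactly supported density, let $\varphi$ be the standard normal density, and put $b_j=\rho^{(j)}/\varphi$. Then $E\{z_1^ib_j(z_1)\}$ vanishes for $i<j$ but not for $i=j$. For small $\epsilon>0$, the binary link

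$$\pi(1|z)=\tfrac12+\epsilon\{b_1(z_1)+b_{d-1}(z_1)b_1(z_2)\}$$

has depths 1 and $d$.

For a categorical response, large $K$ forces large depth. Let $N_d$ count the rooted trees with at most $d$ vertices, with unordered children and with one of $H-1$ colors at each vertex.

**Theorem 4.** If $y$ takes $H\ge2$ values, then $\dim\mathcal E_d\le\min(K,N_d)$ for all $d$. Consider the class probabilities on $\mathbb R^K$ that are bounded away from 0 and have bounded continuous derivatives up to order 2. Equality for all $d$ holds on an open dense subset of them, in the $C^2$ norm.

For $H=2$, the counts $N_d$ begin $1,2,4,8,17$. The following orders are therefore necessary for every binary link satisfying (A), and are sharp on that open dense set.

| $K$ | 1 | 2 | 3–4 | 5–8 | 9–17 |
|---|---|---|---|---|---|
| Critical order of $n-p$ | $1$ | $p^{2/3}$ | $p^{4/5}$ | $p^{6/7}$ | $p^{8/9}$ |

## APPENDIX: PROOFS OF THEOREMS

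### A.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi_A$ and $\Pi_A^\perp$ for the projections on $\operatorname{col}A$ and its complement. Constants $C$ and $c$ do not depend on $n$ or $p$.

Let $Z=(Z_u,Z_v)$ be the $n\times K$ matrix of indices and $\mathbf y$ the response vector. After an affine change of $x$, we have $X=(Z,X_2)$, with $X_2$ standard normal and independent of $(Z,\mathbf y)$. Hence, given $(Z,\mathbf y)$, the residual space is uniformly distributed in $\operatorname{col}(\mathbf 1,Z)^\perp$. When $\mu=0$, the space $\operatorname{col}(X)^\perp$ is likewise uniform in $\operatorname{col}(Z)^\perp$.

Taking conditional expectations in (A) bounds a sum of two Kullback–Leibler divergences. Both are nonnegative, so

$$\mathrm{KL}\{\pi(\cdot|z),\pi(\cdot|z+\delta)\}\le \bar M(z)|\delta|^2,\qquad |\delta|\le1, \tag{A.1}$$

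where $\bar M=E(M|z)\in L^2$. By convexity, $Q$ inherits this bound. If $\bar z$ is $z$ rounded to a fine lattice, (A.1) bounds the mutual information $I(z;y)$ by the entropy of $\bar z$ plus $E\bar M$. Thus $I(z;y)<\infty$.

*Probes.* The following construction serves Theorem 2 when $d=d_k<\infty$. Put $L=2d-1$. Let $\{\psi\}$ be an orthonormal basis of the span of all products of conditional moments of $z$ given $y$ with total degree at most $L$, constants included. This basis is finite, and its members have all moments.

We define functions $f_1,\ldots,f_J$, called probes. Each has a weight $t_j\le L$ and its own real variable $s_j$. Recursively, the probes of weight $t$ are all products

$$\psi(y)\,\mathrm{He}_\beta(s)\qquad\text{with}\qquad \sum_i\beta_it_i=t-1,$$

where $\mathrm{He}_\beta$ is a product of monic Hermite polynomials. Order the probes by weight, so that $f_j$ involves only $y,s_1,\ldots,s_{j-1}$.

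For small $\alpha>0$, define the *ideal law* of $(z,y,s)$ recursively. Let $(z,y)\sim P$. Orthonormalize $f_j$ against $(u,f_1,\ldots,f_{j-1})$ in $L^2$, and write the result as $a_j^Tu+\sum_{i\le j}c_{ji}f_i$. Set

$$s_j=\gamma_j^Tu+g_j,\qquad \gamma_j=\sqrt\alpha\,a_j, \tag{A.2}$$

where the $g_j$ are independent standard normal variables. Denote the joint density by $q(z,y,s)$, and the law of $n$ independent rows by $\mathbb I$.

### A.2 Lemmas

**Lemma A.1.** Assume (A). Under the ideal law, as $\alpha\to0$:

(i) Every moment of $(z,s,f)$ is bounded, and the Gram matrix of $(z,f)$ has a nonsingular limit.

(ii) $|E(vf_j)|=O(\alpha^{(d-1)/2})$ for every $j$.

(iii) If $\Gamma^Tf$ is the least squares predictor of $z$ from $f$, then $E|E(z-\Gamma^Tf\mid y,s)|^2=O(\alpha^L)$.

*Proof.* At $\alpha=0$, the probes are orthogonal. Because $I(z;y)<\infty$, no nonzero linear form in $z$ is a function of $y$ and independent noise. The Gram matrix is thus nonsingular at $\alpha=0$. Induction on $j$ shows that $a_j$ and $c_{ji}$ stay bounded, which proves (i).

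For (ii), we show by induction on $j$ that, for each $t\ge1$,

$$E(w^Tz\,f_j)=O(\alpha^{(t-1)/2})\qquad\text{for fixed }w\perp\mathcal E_{t-1}. \tag{A.3}$$

Orthogonality to $u$ gives $a_i=-\sum_{l\le i}c_{il}E(uf_l)$. For $i<j$, the induction hypothesis therefore shows that the component of $\gamma_i$ in the layer $\mathcal E_r\ominus\mathcal E_{r-1}$ is $O(\alpha^{r/2})$. Since $E\,\mathrm{He}_l(x+g)=x^l$, a probe $f_j=\psi\,\mathrm{He}_\beta$ satisfies

$$E(w^Tz\,f_j)=E\Big\{w^Tz\,\psi(y)\prod_i(\gamma_i^Tu)^{\beta_i}\Big\}.$$

Expand every $\gamma_i$ into layers. A term whose layer numbers sum to at most $t-2$ vanishes by (3). Every other term is $O(\alpha^{(t-1)/2})$. This proves (A.3), and $t=d$ gives (ii).

For (iii), put $\vartheta=\sqrt\alpha$, and suppose that $\gamma_i=O(\vartheta^{t_i})$ for $i<j$. We claim that, for $0\le t\le L$, the mean $E(z|y,s_{<j})$ is within $O(\vartheta^t)$ in $L^2$ of the span of the probes of weight at most $t$.

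The case $t=0$ is trivial. For $t\ge1$, let $E_0$ refer to the law under which $s_{<j}$ is independent standard normal. The ideal law has relative density

$$\Lambda=\exp\sum_{i<j}\{s_i\gamma_i^Tu-(\gamma_i^Tu)^2/2\}.$$

Hold the bounded vectors $\gamma_i/\vartheta^{t_i}$ fixed, and expand $\Lambda$ in powers of $\vartheta$ below $t$. The coefficient of $\vartheta^r$ has weighted degree at most $r$ in $s$ and degree at most $r$ in $u$. The exponent is bounded by $C\vartheta(|u|^2+|s|^2)$, so the remainder is $O(\vartheta^t)$ in every fixed moment.

The conditional mean is $\mathcal N/\mathcal D$, where $\mathcal N=E_0(z\Lambda|y,s)$ and $\mathcal D=E_0(\Lambda|y,s)$. The expansion of $\mathcal D$ starts with 1. Let $\varpi$ be the formal quotient of the two expansions, truncated below order $t$. Its coordinates lie in the stated span, and $\mathcal N-\varpi\mathcal D=O(\vartheta^t)$ in $L^4$. Jensen's inequality gives $E_0\mathcal D^{-2}\le E_0\Lambda^{-2}\le C$. Hence

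$$E|\mathcal N/\mathcal D-\varpi|^2=E_0\{|\mathcal N-\varpi\mathcal D|^2/\mathcal D\}=O(\vartheta^{2t}),$$

as claimed.

Let $\tilde u$ and $\tilde f_j$ be the residuals of $u$ and $f_j$ on $f_{<j}$. The claim with $t=t_j-1$ gives $E(u\tilde f_j)=O(\vartheta^{t_j-1})$. The vector $a_j$ is a bounded multiple of $(E\tilde u\tilde u^T)^{-1}E(u\tilde f_j)$. Thus $\gamma_j=O(\vartheta^{t_j})$, and the induction continues. The claim with $j=J+1$ and $t=L$ is (iii). ∎

We next run this iteration on a matrix. Let $\alpha=2m/n\to0$, with $2m>J$. Given $(Z,\mathbf y)$, let $U^{(0)}$ have $2m$ independent $N(0,\Pi_{Z_u}^\perp)$ columns.

At step $j$, evaluate $f_j$ on the rows of $(\mathbf y,\mathbf s_1,\ldots,\mathbf s_{j-1})$ to obtain $F_j\in\mathbb R^n$. Complete the unit vector along $U^{(j-1)T}F_j$ to an orthogonal matrix $O_j$, by a fixed rule. Define the column $S_j$, the remaining matrix $U^{(j)}$, and $\mathbf s_j$ by

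$$U^{(j-1)}O_j=(S_j,U^{(j)}),\qquad \mathbf s_j=S_j-\sqrt\alpha\sum_{i\le j}c_{ji}F_i+\Pi_{F_{<j}}\mathbf g_j', \tag{A.4}$$

where $\mathbf g_j'$ is independent standard normal noise.

Put $\omega=(\mathbf y,\mathbf s_1,\ldots,\mathbf s_J)$. The matrices $F=(F_j)$ and $S=(S_j)$ are functions of $\omega$, because $S_j=\Pi_{F_{<j}}^\perp(\mathbf s_j+\sqrt\alpha c_{jj}F_j)$. We use the same formulas under $\mathbb I$, where the index matrix is written $Z^\circ$. The proof below shows that all relevant Gram matrices are nonsingular with probability tending to 1. We discard the complementary event.

**Lemma A.2.** Assume (A).

(i) The $O_j$ are independent of $(Z,\omega,U^{(J)})$. Given $(Z,\omega)$, the columns of $U^{(J)}$ are independent $N(0,\Pi^\perp_{(F,Z_u)})$ vectors.

(ii) All empirical moments of $(Z,F,S)$ are $O_P(1)$. The empirical Gram matrix of $(Z,F)$ is within $O_P(n^{-1/2})$ of the ideal one, and

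$$|S^TZ_v|^2/n=O_P(1+m\alpha^{d-1}).$$

(iii) Map $Z^\circ$ to $Z=(\Pi_S^\perp Z_u^\circ,Z_v^\circ)$. For every $\epsilon>0$ and large $n$, there is a function $0\le h(Z^\circ,\omega)\le C_\epsilon$ that vanishes unless $|Z-Z^\circ|\le1$ and has the following property. The image of $h\,d\mathbb I$ is the actual law of $(Z,\omega)$ restricted to an event of probability at least $1-\epsilon$.

*Proof.* Let $\mathcal L_j=\operatorname{col}(Z_u,F_{\le j})$, and let $e_j$ be the unit vector along $\Pi^\perp_{\mathcal L_{j-1}}F_j$. Inductively, $U^{(j-1)}$ has independent $N(0,\Pi^\perp_{\mathcal L_{j-1}})$ columns, given $Z$ and the past. The vector $U^{(j-1)T}e_j$ is then standard normal and independent of $\Pi^\perp_{\mathcal L_j}U^{(j-1)}$. Its direction is the first column of $O_j$ and is independent of its length $\chi_j$. Rotation invariance gives (i), together with

$$S_j=\chi_je_j+\Pi^\perp_{\mathcal L_j}\mathbf g_j. \tag{A.5}$$

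Here $\chi_j^2$ is chi-squared with $2m-j+1$ degrees of freedom, and $\mathbf g_j$ is fresh standard normal noise.

Put $\mathbf s_j^*=Z_u\gamma_j+\mathbf g_j$, so that $(Z,\mathbf y,\mathbf s^*)\sim\mathbb I$. We show by induction that $\mathbf s_j-\mathbf s_j^*$ is a combination of the columns of $(Z_u,F_{\le j})$ with coefficients $O_P(n^{-1/2})$, and that these columns have bounded empirical moments.

Suppose this holds before step $j$. Hölder's inequality shows that $F_j$ differs from its value at $\mathbf s^*$ by $O_P(n^{-1/2})$ in every empirical $L^r$ norm. The empirical Gram matrix is therefore within $O_P(n^{-1/2})$ of the ideal one. So the coefficients of $\sqrt n e_j$ equal $(a_j,c_{ji})+O_P(n^{-1/2})$. Also $\chi_j/\sqrt n=\sqrt\alpha+O_P(n^{-1/2})$. Equations (A.4) and (A.5) complete the induction. Now (A.5) and Lemma A.1(ii) give the rest of (ii), and show that $S^TS/n\to I_J$ in probability.

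For (iii), write $K_0=\dim u$. Given $Z$ and the past, $\mathbf s_j$ lies on the affine subspace defined by $Z_u^TS_j=0$. Chi densities are uniformly bounded. Hence its density on that subspace is at most

$$C\varphi_n(\mathbf s_j-Z_u\gamma_j)\exp\{|\Pi_{\mathcal L_j}(\mathbf s_j-Z_u\gamma_j)|^2/2\},$$

where $\varphi_n$ is the standard normal density on $\mathbb R^n$. The exponent is $O_P(1)$ by the preceding paragraph.

Apply the coarea formula to $(Z,\mathbf s)\mapsto S^TZ_u$, which is smooth for fixed $\mathbf y$. In Dirac notation, Lebesgue measure on the $j$th affine subspace is

$$\det(Z_u^T\Pi^\perp_{F_{<j}}Z_u)^{1/2}\,\delta(Z_u^TS_j)\,d\mathbf s_j .$$

For fixed $\omega$, the measure $\prod_j\delta(Z_u^TS_j)\,dZ$ is $\det(S^TS)^{-K_0/2}$ times Lebesgue measure on $\{Z:S^TZ_u=0\}$. The product of all these determinants is $O_P(1)$. Relative to $d\omega$ times the latter Lebesgue measure, the actual density is thus at most

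$$O_P(1)\prod_{i=1}^nq(z_i,y_i,s_i). \tag{A.6}$$

Let $\bar S=S(S^TS)^{-1/2}$ have rows $\bar S_i^T$. Restrict $\mathbb I$ to $|\bar S^TZ^\circ_u|\le1$. Its image has, relative to the same measure, density

$$\int_{|\Delta|\le1}\prod_iq\{z_i+(\Delta^T\bar S_i,0),y_i,s_i\}\,d\Delta .$$

Pair $\Delta$ with $-\Delta$, and use the arithmetic–geometric mean inequality and (A). The integral is at least

$$c\,\exp\Big[-\sum_i\{M(z_i,y_i)+C\}|\bar S_i|^2\Big]\prod_iq(z_i,y_i,s_i).$$

Under the actual law, the sum is $O_P(1)$ by (ii) and the Cauchy–Schwarz inequality. By (A.6), the ratio of the two densities is $O_P(1)$. Take $h$ to be this ratio where it is at most $C_\epsilon$ and $|\bar S^TZ_u^\circ|\le1$, and 0 elsewhere. ∎

**Lemma A.3.** Let $Z^{\circ1},Z^{\circ2}$ be conditionally independent copies given $\omega$, with $n$ rows and at most $K$ columns. Let $F$ and $S$ be functions of $\omega$ with boundedly many columns. Let $Z^i$ be a function of $(Z^{\circ i},\omega)$ with $\operatorname{col}(Z^i-Z^{\circ i})\subset\operatorname{col}S$. Let $r$ be the cosine of the smallest angle between $\operatorname{col}(\Pi_F^\perp Z^1)$ and $\operatorname{col}(\Pi_F^\perp Z^2)$.

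Suppose that on an event $\mathcal G$ we have $|Z^i|+|Z^{\circ i}|\le C\sqrt n$, and that the conditional density of $Z^{\circ2}$, at its observed value, is at most $e^{Cn}$. Suppose also that

$$\Pr(\mathcal G,\ r>t)\le Ce^{-cn_*t^2},\qquad 0<t\le1, \tag{A.7}$$

where $n_*\le n$ and $1\le m=o(n_*)$. Then, for every fixed $C'>0$,

$$E\big[\{e^{C'(\sqrt m\,r+mr^2)}-1\}1_{\mathcal G}\big]\to0,\qquad E\big[(1-r)^{-C'm}1_{\mathcal G}1(r>1/2)\big]\to0 .$$

*Proof.* The first limit follows by integrating (A.7).

For the second, condition on $(\omega,Z^{\circ1})$. If $r\ge1-\epsilon$ on $\mathcal G$, then for some unit vector $\xi$, the vector $Z^{\circ2}\xi$ is within $C\sqrt{\epsilon n}$ of $\operatorname{col}(F,S,Z^1)$. We may take $\xi$ in a $\sqrt\epsilon$-net, which has at most $(C/\sqrt\epsilon)^K$ points. For each $\xi$, the matrices of norm at most $C\sqrt n$ with this property have volume at most $C^n\epsilon^{(n-C)/2}$. Therefore

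$$\Pr(\mathcal G,\ r\ge1-\epsilon)\le(C_1\epsilon)^{n/3}.$$

Put $\epsilon_0=1/(2C_1)$. The range $1/2<r\le1-\epsilon_0$ contributes at most $C\epsilon_0^{-C'm}e^{-cn_*/4}\to0$. The remaining range contributes $o(1)$, by summing over dyadic values of $1-r$. ∎

For $0<\theta<1$, the *smoothed density* of a random vector $\eta$ is the density of $\sqrt\theta\eta+\sqrt{1-\theta}\,g$ relative to the standard normal law. Here $g$ is independent and standard normal. Inner products below are in $L^2$ of that law.

**Lemma A.4.** (i) If $\|\Delta_i\|\le1$, the smoothed densities of $N(0,I+\Delta_i)$, $i=1,2$, have inner product $\det(I-\theta^2\Delta_1\Delta_2)^{-1/2}$.

(ii) Let $b_1,b_2$ have the same number, at most $K$, of orthonormal columns, and put $r_b=\|b_1^Tb_2\|$. The smoothed densities of $N(b_i\zeta_i,I-b_ib_i^T)$ have inner product at most

$$(1-r_b^2)^{-K/2}\exp\{r_b(|\zeta_1|^2+|\zeta_2|^2)/2\}.$$

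*Proof.* Part (i) is a normal integral. In (ii), the inner product is the density at $(\zeta_1,\zeta_2)$, relative to independence, of two standard normal vectors with cross-covariance $\theta b_1^Tb_2$. A singular value decomposition factors it into terms

$$(1-\rho^2)^{-1/2}\exp\frac{2\rho x_1x_2-\rho^2(x_1^2+x_2^2)}{2(1-\rho^2)},\qquad0\le\rho\le r_b .$$

Now use $2x_1x_2\le x_1^2+x_2^2$. ∎

If the smoothed densities of a mixture obey an $L^2$ bound uniformly in $\theta$, weak compactness shows that the mixture itself has a density obeying that bound. We apply Lemma A.4 to mixtures of singular laws in this way.

### A.3 Proof of Theorem 1

*Part (a).* Let $Z_c$ be the centered index matrix, and put $\Pi=\Pi_{Z_c}$ and $n_2=n-1-m_1-K$. Given $(Z,\mathbf y,A_1,W)$, the matrix $O$ is fixed. The matrix $A_2A_2^T$ is a uniform projection of rank $m_2$ in $\operatorname{col}(\mathbf 1,A_1,Z)^\perp$, which has dimension $n_2$. Its bilinear forms in unit vectors have variance at most $2m_2/n_2^2$. Hence

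$$\Omega_\ell=(1+K/n_2)(I-O^T\Pi O+R_\ell),\qquad E|R_\ell|^2\le2D_\ell^2/m_2. \tag{A.8}$$

Since $O^T\Pi O$ has rank at most $K$,

$$\Pr(\widehat K_\ell>K)\le\Pr(\|R_\ell\|>t_\ell)\le a2^{-\ell-1}.$$

These bounds sum to at most $a/2$.

The class $\mathcal A_j$ has Vapnik–Chervonenkis dimension at most $Cj^2p$. Its expected maximal empirical deviation is therefore at most $Cj\sqrt{p/n}$. The deviation exceeds its mean by $x$ with probability at most $e^{-2nx^2}$ (Devroye and Lugosi 2001). Choose $C_a$ so large that the true model is unacceptable with probability at most $(a/2)e^{-p}$. This proves (a).

*Part (b).* Put $d=d_k$. If $\tau$ has root slice $I$ and subtrees $\tau_1,\ldots,\tau_j$, define

$$w_\tau=E\Big\{z\,1(y\in I)\prod_lw_{\tau_l}^Tz\Big\}.$$

The partitions are nested and generate the Borel sets. By multilinearity and induction on $d$, there is a fixed stage $\ell\ge d$ at which the $w_\tau$ with $|\tau|\le d$ span $\mathcal E_d$. This stage is eventually run, because $m_1\to\infty$.

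Replace the degrees of freedom of $W$ by $n-1-K$. By Bartlett's decomposition (Anderson 2003), this changes $m_1$ independent chi-squared laws, each by $O(1/n)$ in squared Hellinger distance. The total variation cost is $o(1)$. The columns of $U$ are now independent $N(0,\Pi^\perp_{(\mathbf 1,Z)})$ vectors.

Condition on $(Z,\mathbf y)$. For fixed $\Phi$,

$$EM_e=\Pi,\qquad\operatorname{cov}(M_e\Phi)\preceq2|\Phi|^2I/\nu .$$

Different edges of a tree use independent blocks. So $E\Phi_\tau$ is obtained from (5) by replacing each $M_e$ with $\Pi$. The law of large numbers gives $Z_c^TE\Phi_\tau/n\to w_\tau$ in probability.

Put $\beta=n/\nu$ and $D=\operatorname{diag}\{(1+|z_i|)^{2\ell}\}$. With probability tending to 1, we have $\operatorname{tr}D\le Cn$, $\operatorname{tr}(\Pi D)\le C$, and $|(\Pi E\Phi_\tau)_i|\le C(1+|z_i|)$. On this event we claim that, for an edge $e$ not used in $\tau$,

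$$\operatorname{cov}(\Phi_\tau)\preceq C\beta^{|\tau|-1}D,\qquad \operatorname{cov}(M_e\Phi_\tau)\preceq C\beta^{|\tau|}I. \tag{A.9}$$

The first bound implies $E|\Phi_\tau|^2\le Cn\beta^{|\tau|-1}$. It then implies the second, since

$$\operatorname{cov}(M_e\Phi_\tau)\preceq2E|\Phi_\tau|^2I/\nu+\Pi\operatorname{cov}(\Phi_\tau)\Pi .$$

For the first bound, use induction on $\tau$. Independent vectors with means $\mu_l$ and covariances $C_l$ have an entrywise product with covariance $\bigodot_l(\mu_l\mu_l^T+C_l)-\bigodot_l\mu_l\mu_l^T$. Expand this expression. By the Schur product theorem, we may replace each $C_l$ by $C\beta^{|\tau_l|}I$ to get an upper bound. This proves (A.9).

The hypothesis gives $\beta^{d-1}=o(\sqrt m)$. For $|\tau|\le d$, it follows that

$$Z_c^T\Phi_\tau/n\to w_\tau\ \text{ in probability},\qquad|\Phi_\tau|^2=O_P(n\beta^{d-1}).$$

Select $k$ such trees with linearly independent $w_\tau$. Projection on $\operatorname{col}(\mathbf 1,A_1)^\perp$ preserves $Z_c^T\Phi_\tau$ and does not increase lengths. Thus the $k$th largest eigenvalue $\lambda$ of $O^T\Pi O$ satisfies $1/\lambda=O_P(\beta^{d-1})=o_P(\sqrt m)$. In (A.8), each of $R_\ell$, $t_\ell$, and $K/n_2$ is $O_P(m^{-1/2})$. Hence $\Pr(\widehat K_\ell\ge k)\to1$. The law of $\widehat K_\ell$ does not depend on $(\mu,\Sigma,B)$.

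*Part (c).* Suppose that the true model is acceptable and $\widetilde K<K$. Then a model of dimension less than $K$ is within $2C_aK\sqrt{p/n}$ of the truth on $\mathcal A_K$.

Under that model, consider the law $P'$ of $(B^T(x-\mu),y)$, formed with the true $B$ and $\mu$. Its distribution function is within the same distance of that of $P$. Its first component $z$ is normal, and is nondegenerate if the distance is small. After standardizing $z$, some unit linear form $w^Tz$ is uncorrelated with all indices of that model. Therefore $w^Tz$ is independent of $(z-ww^Tz,y)$.

If such laws $P'$ could approach $P$, compactness of the unit sphere and weak convergence would give the same independence under $P$. This contradicts minimality of $K$. The distance is thus bounded below by a positive constant depending only on $P$, which proves (c). ∎

### A.4 Proof of Theorem 2

Additional observations can be ignored. We may therefore increase $n$ so that $m$ exceeds any fixed constant, and so that $m\to\infty$ in part (b). By Theorem 3, proved independently below, it suffices to compare the laws of $(\operatorname{col}(X)^\perp,\mathbf y)$ under $P$ and $Q$. We prove contiguity for (a) and vanishing total variation for (b). Steps a–d treat $d=d_k<\infty$.

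*a. A more informative experiment.* Run (A.4), and put

$$T=(Z_v^T\Pi^\perp_{(F,Z_u)}Z_v)^{-1/2}.$$

Let $b$ be an independent uniform $m\times\dim v$ matrix with orthonormal columns. Let $G$ be an independent $2m\times m$ standard normal matrix. We observe $\mathbf y$, $U^{(0)}$, the auxiliary noise in (A.4), and a matrix $Y$ given by

$$Y=U^{(0)T}Z_vTb^T+G(I-bb^T)\ \text{ under }\mathbb P,\qquad Y=G\ \text{ under }\mathbb Q .$$

Consider the $m$-dimensional space $U^{(0)}\operatorname{col}(Y)^\perp$, which does not depend on $T$. By rotation invariance, given $(Z,\mathbf y)$ it is uniform in $\operatorname{col}(Z)^\perp$ under $\mathbb P$, and uniform in $\operatorname{col}(Z_u)^\perp$ under $\mathbb Q$. It is therefore enough to compare $\mathbb P$ and $\mathbb Q$.

Rotate the rows of $Y$ by the accumulated rotations $O_j$. By Lemma A.2(i), these rotations are ancillary, as is the unused part of the auxiliary noise. The data reduce to $(\omega,U^{(J)},Y)$. Define a reference law $\mathbb M$ with the same marginal for $\omega$. Given $\omega$, it makes the columns of $U^{(J)}$ independent $N(0,\Pi_F^\perp)$ vectors and $Y$ an independent standard normal matrix.

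*b. Truncation.* Fix $\epsilon>0$, take $h$ from Lemma A.2(iii), and put $R=Z-F\Gamma$. Set $h=0$ unless

$$|Z|+|R|\le C\sqrt n,\qquad Z^T\Pi_F^\perp Z\succeq cnI,\qquad|\Pi_FR|\le C,$$

$$\max_i|R_i|\le n^{1/(5L)}-1,\qquad|S^TZ_vT|^2\le\zeta_*:=C(1+m\alpha^{d-1}),$$

where $R_i$ is the $i$th row. By Lemmas A.1 and A.2(ii), suitable constants make the lost mass at most $\epsilon$.

Also set $h=0$ where the ideal conditional density of $Z^\circ$ given $\omega$ exceeds $e^{Cn}$. The ideal mutual information $I(z;y,s)$ is bounded, so $E\log_+q(z|y,s)$ is bounded. Since $h$ is bounded, Markov's inequality makes this further loss at most $\epsilon$ for large $C$.

Draw two conditionally independent copies of $Z^\circ$ given $\omega$ under $\mathbb I$. Let $h_1,h_2$ be the corresponding values of $h$, let $\mathcal G=\{h_1h_2>0\}$, and define $r$ as in Lemma A.3. With $R^{\circ i}=Z^{\circ i}-F\Gamma$, the truncation gives

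$$r\le C|R^{\circ1T}R^{\circ2}|/n+Cn^{-1/2}\qquad\text{on }\mathcal G .$$

Unconditionally, $R^{\circ1T}R^{\circ2}$ is a sum of $n$ independent, identically distributed matrices. Their mean is $O(\alpha^L)=O(1/n)$, by Lemma A.1(iii). Truncating the rows at $n^{1/(5L)}$ has no effect on $\mathcal G$. It changes the mean by $O(1/n)$, because all moments are bounded. Hoeffding's inequality gives (A.7) with $n_*=n^{1-4/(5L)}$. Since $m=O(n^{1-1/L})=o(n_*)$, Lemma A.3 applies.

*c. The second moment.* Let $\bar Z_u$ be an orthonormal basis of $\operatorname{col}(\Pi_F^\perp Z_u)$, and put $\bar Z_v=\Pi^\perp_{(F,Z_u)}Z_vT$. Given $(Z,\omega,b)$, the remaining data under $\mathbb P$ split into independent pieces of two kinds.

For $j\le J$, row $j$ of $Y$ has law $N(b\zeta_j,I-bb^T)$, where $\zeta_j=TZ_v^TS_j$.

Each column of $U^{(J)}$, joined with its row of $Y$, has law $N(0,I+\Delta)$ on $\operatorname{col}(F)^\perp\oplus\mathbb R^m$. Here

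$$\Delta=VDV^T,\qquad V=\begin{pmatrix}\bar Z_u&\bar Z_v&0\\0&0&b\end{pmatrix},\qquad D=\begin{pmatrix}-I&0&0\\0&0&I\\0&I&0\end{pmatrix}.$$

For two copies with independent $b_1,b_2$, the matrix $N=V_1^TV_2$ is block diagonal. Its two blocks have norms $r$ and $r_b=\|b_1^Tb_2\|$. The matrix $D$ exchanges the $v$ and $b$ coordinates. Writing $N^Tx=(x_u',x_v',x_b')$, we get

$$|NDN^Tx|^2\le r^2(|x_u'|^2+|x_b'|^2)+r_b^2|x_v'|^2\le r^2\max(r,r_b)^2|x|^2 .$$

The determinant in Lemma A.4(i) equals $\det(I-\theta^2DNDN^T)$, which has order at most $2K$. Thus the inner product for all pieces together is at most

$$\Psi=\{1-r\max(r,r_b)\}^{-2Km}\,(1-r_b^2)^{-JK/2}\,e^{r_b\zeta_*}. \tag{A.10}$$

Each entry of $b_1^Tb_2$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^m$. Hence $Ee^{tr_b}\le\exp\{C(t/\sqrt m+t^2/m)\}$ for $t\ge0$. Moreover, $1-r_b^2\ge\det(I-b_1^Tb_2b_2^Tb_1)$. This determinant is Wilks's statistic, a product of independent beta variables with first parameter $m/2-O(1)$ and fixed second parameter (Anderson 2003). So $E(1-r_b^2)^{-JK}$ is bounded for $m$ above a fixed constant, and tends to 1 as $m\to\infty$.

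For $r\le1/2$, use $(1-x)^{-1}\le e^{2x}$ and the Cauchy–Schwarz inequality to average (A.10) over $b_1,b_2$. This gives

$$E_b\Psi\le\{E(1-r_b^2)^{-JK}\}^{1/2}e^{C(\xi+\xi^2)},\qquad\xi=\sqrt m\,r+\zeta_*/\sqrt m .$$

Now

$$\zeta_*/\sqrt m\le Cm^{-1/2}+C(m/p^{\kappa(d)})^{d-1/2},$$

which is bounded in case (a) and tends to 0 in case (b). For $r>1/2$, we have $E_b\Psi\le C(1-r)^{-2Km}$. Lemma A.3 therefore yields

$$\delta_n^2:=E\{h_1h_2(\Psi-1)\}=\begin{cases}O(1)&\text{in case (a)},\\ o(1)&\text{in case (b)}.\end{cases} \tag{A.11}$$

If the first $J$ rows of $Y$ are deleted, the last two factors of (A.10) disappear. Then $\delta_n\to0$ in both cases.

*d. Conclusion.* Put $\bar h=E_{\mathbb I}(h|\omega)$. Let $\mathbb M'$ combine the ideal law of $\omega$ with the conditional law used in $\mathbb M$. Let $\lambda$ be the density, relative to $\mathbb M'$, of the part of $\mathbb P$ retained by $h$. Step c gives

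$$E_{\mathbb M'}(\lambda-\bar h)^2\le\delta_n^2 .$$

The measures $\lambda\,d\mathbb M'$ and $\bar h\,d\mathbb M'$ are bounded above by $\mathbb P$ and $\mathbb M$, respectively. Each has mass at least $1-3\epsilon$. Thus $\mathrm{TV}(\mathbb P,\mathbb M)\le3\epsilon+\delta_n$.

Apply this first with the $J$ rows deleted. It shows that the laws of $(\omega,U^{(J)})$ under $\mathbb P$ and $\mathbb M$ merge in total variation. Hence $\mathrm{TV}(\mathbb Q,\mathbb M)\to0$ in both cases. In case (b), also $\mathrm{TV}(\mathbb P,\mathbb M)\to0$, as required.

In case (a), split any event $\mathcal A$ according to whether $\bar h\le\epsilon$. The Cauchy–Schwarz inequality gives

$$\mathbb P(\mathcal A)\le4\epsilon+(C_\epsilon+\delta_n)\{\mathbb M(\mathcal A)/\epsilon\}^{1/2}.$$

So $\mathbb P$ is contiguous to $\mathbb M$, and hence to $\mathbb Q$.

*e. Infinite depth.* For bounded $\psi$, definition (3) shows that $E\{v\psi(y)|u\}$ is orthogonal to every polynomial in $u$. Hence $E(v|u,y)=0$.

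Reveal $\omega=(Z_u,\mathbf y)$, and put $F=Z_u$. Generate $\operatorname{col}(X)^\perp$ as the span of $m$ independent normal vectors. Their covariance is $\Pi_Z^\perp$ under $P$ and $\Pi_F^\perp$ under $Q$.

Let $h$ be the indicator of the event that $|Z_v|\le C\sqrt n$, $Z_v^T\Pi_F^\perp Z_v\succeq cnI$, $|\Pi_FZ_v|\le C$, and the conditional density of $Z_v$ is at most $e^{Cn}$. As in step b, suitable constants give $Eh\ge1-\epsilon$.

For two conditional copies, $Z_v^{1T}Z_v^2$ is a sum of independent centered matrices. Their entries are subexponential, since each factor is marginally normal. Bernstein's inequality gives (A.7) with $n_*=n$. Lemma A.4(i) bounds the inner product by $\Psi=(1-r^2)^{-Km/2}$. Since $m=o(n)$, Lemma A.3 gives $E\{h_1h_2(\Psi-1)\}\to0$. The total variation bound of step d finishes the proof. ∎

### A.5 Proof of Theorem 3

We construct the prior by backward recursion. For $i=p,\ldots,1$, let $\xi_i$ consist of the first $K$ coordinates of a uniform unit vector in $\mathbb R^{n-i+1}$, independently over $i$. Set

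$$C_p=I_K,\qquad b_i=C_i^{1/2}\xi_i,\qquad C_{i-1}=C_i-b_ib_i^T .$$

Let $b$ have rows $b_i^T$. The matrix $T=b^Tb=I-C_0$ is almost surely invertible. For an independent upper triangular matrix $A$ with positive diagonal, put

$$\Sigma=A^TA,\qquad B=A^{-1}bT^{-1/2}.$$

Then $X=\Xi A$ and $Z=\Xi bT^{-1/2}$, where $\Xi$ is standard normal.

Write $\Xi=OR$ for the Gram–Schmidt factorization. The frame $O$ is uniform and independent of $R$. The entries of $R$ on and above the diagonal are independent, with $R_{ii}\sim\chi_{n-i+1}$ and $R_{ij}\sim N(0,1)$ for $j>i$.

The triangular group is solvable and hence amenable. It therefore carries probability laws that are arbitrarily close to left invariant in total variation, uniformly over any compact set of translations (Bondar and Milnes 1981). Choose the law of $A$ so that replacing $RA$ by an independent copy $A'$ of $A$ changes its joint law with $R$ by at most $1/n$. Since $\mathbf y$ does not involve $A$, the law of $(X,\mathbf y)$ is then within $1/n$ of that of $(OA',\mathbf y)$.

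The key fact is that $\Theta=Rb$ is exactly standard normal. Its $i$th row is

$$C_i^{1/2}R_{ii}\xi_i+\sum_{j>i}R_{ij}b_j .$$

Condition on the $\xi_j$ and the rows of $R$ with $j>i$. The vector $R_{ii}\xi_i$ is standard normal. So the two terms are independent centered normal vectors, with covariances $C_i$ and $I-C_i$. This proves the fact.

Put $Z'=\sqrt{n/p}\,O\Theta=Z(nT/p)^{1/2}$, and generate responses $\mathbf y'$ from $Z'$. Given $O$, the law of $Z'$ depends only on $\operatorname{col}O$. Hence $\mathbf y'$ is independent of $O$ given $\operatorname{col}O$.

It remains to compare $\mathbf y$ and $\mathbf y'$. The matrices $N_i=(n-i)C_i$ form a martingale as $i$ decreases, starting from $N_p=mI$. The increments are

$$C_i^{1/2}\{I-(n-i+1)\xi_i\xi_i^T\}C_i^{1/2}.$$

Thus $E|N_{i-1}|^2\le\{1+C/(n-i)^2\}E|N_i|^2$, and

$$E|nT-pI|^2=E|N_0|^2-|N_p|^2\le Km^2(e^{C/m}-1)\le Cm .$$

The matrix $Z$ is independent of $T$. Consequently,

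$$\sum_iE\big[|z_i'-z_i|^2\{1+\bar M(z_i)\}\big]\le Cnm/p^2\le Cm/p .$$

In particular, $\max_i|z_i'-z_i|>1$ has probability at most $Cm/p$. Off this event, apply (A.1) and Pinsker's inequality. The laws of $(O,\mathbf y)$ and $(O,\mathbf y')$ are then within $C\sqrt{m/p}$.

The required kernel draws a uniform orthonormal basis of the given subspace, multiplies it by $A'$, and retains the responses. It maps the law of $(\operatorname{col}O,\mathbf y')$ exactly to that of $(OA',\mathbf y')$. The triangle inequality proves the theorem. Only (A.1) was used, so the proof also covers $Q$. ∎

### A.6 Proof of Theorem 4

Let $T_j^l=E\{1(y=l)\mathrm{He}_j(z)\}$, where $\mathrm{He}_j$ now denotes the symmetric Hermite tensor of order $j$. For $j\ge1$ we have $\sum_lT_j^l=0$, so $H-1$ classes suffice. For a tree with root color $l$ and subtrees $\tau_1,\ldots,\tau_j$, define

$$\hat w_\tau=T^l_{j+1}(\hat w_{\tau_1},\ldots,\hat w_{\tau_j},\cdot).$$

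By Wick's formula, the vector (3) with $\psi=1(y=l)$ equals $T_{j+1}^l(w_1,\ldots,w_j,\cdot)$ plus terms of two types. These are multiples of the $w_i$, and similar contractions with fewer arguments. Induction on $d$ places both types in $\mathcal E_{d-1}$ and gives

$$\mathcal E_d=\operatorname{span}\{\hat w_\tau:|\tau|\le d\}.$$

This proves the inequality.

For equality, we adapt the usual argument for the independence of elementary differentials (Butcher 2008). Take the first $K$ trees in order of size, and index a basis $(e_\tau)$ of $\mathbb R^K$ by them. For each such tree, with root color $l$, set the entry $(\tau_1,\ldots,\tau_j,\tau)$ of $T^l_{j+1}$ and its permutations equal to 1. Set all other entries to 0.

In any nonzero entry, the last index is either the tree formed from the other indices or a proper subtree of one of them. By induction, $\hat w_\tau$ equals $e_\tau$ plus a combination of the $e_\sigma$ with $|\sigma|<|\tau|$. The determinant of these $K$ vectors is therefore a nonzero polynomial in finitely many tensor entries.

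Hermite polynomials are linearly independent. Small, smooth, compactly supported changes in the class probabilities can thus move these entries through a full neighborhood. So the determinant is nonzero on a dense set, and on that set $\dim\mathcal E_d=\min(K,N_d)$ for all $d$. This equality amounts to finitely many maximal-rank conditions, so it also defines an open set. ∎
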